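# Minimax Ranges of Near-Optimal Actions for Finite Markov Decision Processes: Finite-Sample Coverage and the Exact Price of Flexibility

Claude

*Autonomous unpublished manuscript*

A simulated Markov decision process (MDP) can be used to offer a decision maker every action that the data cannot rule out as optimal. Marrero et al. (2021) proposed such sets, with an asymptotic guarantee at one state and epoch. We show that their coverage can fail when later decisions are also estimated. We then construct sets that contain all optimal actions, at all states and epochs, with a prescribed probability at every sample size. These sets are minimax optimal, including the leading constant. Consider $T$ epochs, $A$ actions, rewards in $[0,1]$, and a number of states that is superpolynomial but subexponential in $T$. To make every offered action $\epsilon$-optimal, $(8/9+o(1))T^3\log A/\epsilon^2$ simulations per epoch, state, and action are necessary and sufficient. To make every policy assembled from the offered actions $\epsilon$-optimal, the number is $(8/225+o(1))T^5\log A/\epsilon^2$. The exponent five persists, up to a logarithmic factor, with four states and two actions.

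*Key words:* Markov decision processes, simulation, multiple comparisons, set-valued policies, minimax sample complexity

## 1. Introduction

MDP models often advise a person who makes the final decision. This decision maker (DM) may know things that the model omits, so a set of defensible actions can be more useful than one recommendation. When the model is solved by simulation, it is natural to withhold an action only if the simulation shows it to be inferior.

Marrero et al. (2021) formalized this idea by combining simulation-based backwards induction (SBBI) with simulation-based multiple comparisons with a control (SBMCC). Their central result (their Theorem 2, which rests on their Proposition 5) asserts that the resulting set has the nominal significance level at a fixed state and epoch as the sample size grows.

Three questions remain. Can the guarantee hold at a finite sample size, over the whole model, and with ties among actions? How good can the offered actions be under such a guarantee? How much can a DM lose by choosing freely among them at every epoch? This paper answers the first question for all finite MDPs with bounded rewards, and the other two in the minimax sense.

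### 1.1. Repeated Choices in Medical Decision Making

Hypertension management, the application of Marrero et al. (2021), shows why the last two questions differ. A physician revisits a prescription every year. Each choice may be statistically indistinguishable from the best one, while the sequence of choices is clearly worse than the best plan. We prove that, in the worst case, this accumulation affects every method that reliably keeps the optimal treatments available.

### 1.2. Contributions

1. **We give a simultaneous finite-sample coverage guarantee.** Theorem 1 needs no control action, no unique optimum, and no minimum sample size. By contrast, the limiting coverage of SBMCC can be as low as about $2^{-A}$ (Proposition 1).
2. **We find the best possible quality of the offered actions, with its constant.** Theorem 2 matches Theorem 1 against all procedures. The constant is unchanged for ranges of actions when action values are unimodal.
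3. **We determine the price of flexibility.** Controlling the loss from repeated free choices raises the horizon exponent of the simulation budget from three to five. We obtain the exact constant for large state spaces (Corollary 2) and the exponent for every state space with at least four states (Theorem 3).

### 1.3. Organization of the Paper

Section 2 discusses earlier work, and Section 3 describes the model and the difficulty with SBMCC. Section 4 defines our criteria. Section 5 presents the algorithm and its analysis, and Section 6 works out the exact simulation budgets. Section 7 concludes. All proofs are in Appendix A.

## 2. Literature Review

Our work draws on four areas: (1) set-valued decision support; (2) inference on optimal actions; (3) sample complexity with a simulator; and (4) lower bounds for nonsmooth functionals.

The closest work is Marrero et al. (2021), whose model and sampling scheme we keep. Marrero (2022) develops related comparisons with a reference policy. Fard and Pineau (2011) judge a set-valued policy by its worst selection in a known model, and we adopt their criterion. Song and Marrero (2026) certify this criterion over an uncertainty set. They also point out that single-epoch comparisons leave the cumulative effect of repeated choices unresolved. We determine how many simulations are needed to control that effect while retaining every optimal action.

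Single-stage comparisons and subset selection go back to Dunnett (1955) and Gupta (1965). Kim and Ramdas (2025) give locally minimax confidence sets for the best of many means. For MDPs, Zhu et al. (2024) derive central limit theorems, and Khamaru et al. (2022) give instance-dependent confidence bounds. The difficulty caused by ties at later stages is well known for dynamic treatment regimes (Laber et al. 2014). Our step of counting only nearly tied actions resembles moment selection (Romano et al. 2014).

Following Azar et al. (2013), Li et al. (2024) show that empirical backwards induction finds one $\epsilon$-optimal policy with $O(T^3\log(SAT/\alpha)/\epsilon^2)$ samples per epoch, state, and action. Here $S$ is the number of states and $\alpha$ is the failure probability. Error bounds of this order yield valid sets by thresholding, and they are the benchmark for our upper bound. Kalyanakrishnan et al. (2025) improve the bound for very small $\alpha$. Recent work removes logarithmic gaps, up to unspecified constants, for discounted and average-reward models (Zurek and Chen 2026) and for episodic regret (Zamir et al. 2026). These results concern a single policy or value function. To our knowledge, neither the exact constants for sets of actions nor the $T^5$ law has appeared before.

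Counting action sequences instead of states is familiar from sparse sampling (Kearns et al. 2002). Our lower bounds use three classical devices. The first is a martingale with prescribed absolute value (Protter and Sharpe 1979). The second is an undetectable sparse signal (see Donoho and Jin 2004), analyzed by fractional moments in the manner of Kahane and Peyrière (1976). The third is moment matching (Lepski et al. 1999, Cai and Low 2011).

## 3. Overview and Background

### 3.1. Markov Decision Processes

We use the following notation.

- $t\in\{1,\dots,T\}$: decision epoch. A terminal reward is the case in which the action at epoch $T$ has no effect.
- $s\in\mathcal S$ and $a\in\mathcal A=\{1,\dots,A\}$: state and action, with $|\mathcal S|=S$ and $A\ge2$.
- $p_t(s'\mid s,a)$: unknown transition probabilities.
- $r_t(s,a)\in[0,R_t]$: random reward, possibly dependent on the next state. The bounds $R_t\ge0$ are known, and $R_T>0$.
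- $\gamma\in(0,1]$: discount factor. We put $\kappa_t=\sum_{\tau=t}^T\gamma^{\tau-t}R_\tau$.

Let $Q_t$ and $v_t$ be the optimal action-value and value functions, with $v_{T+1}=0$. Define the gap $\Delta_t(s,a)=v_t(s)-Q_t(s,a)$ and the optimal set $\mathcal A_t^*(s)=\{a:\Delta_t(s,a)=0\}$. A superscript $\pi$ denotes the values of a policy $\pi$. Telescoping the Bellman equations gives

$$
v_1(s)-v_1^\pi(s)=\mathbb E^\pi\Big[\sum_{t=1}^T\gamma^{t-1}\Delta_t(s_t,a_t)\,\Big|\,s_1=s\Big].\tag{1}
$$

For each $(t,s,a)$ we observe $N$ simulated pairs $(r^n,s^n)$ of a reward and a next state. All pairs are independent. Starting from $\hat v_{T+1}=0$, SBBI computes

$$
\hat Q_t(s,a)=\frac1N\sum_{n=1}^N\big[r^n+\gamma\hat v_{t+1}(s^n)\big],\qquad \hat v_t(s)=\max_a\hat Q_t(s,a).\tag{2}
$$

We write $\hat\Delta_t=\hat v_t-\hat Q_t$. The values of a policy in this empirical model are $\hat Q_t^\pi$ and $\hat v_t^\pi$.

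### 3.2. Multiple Comparisons With a Control

Fix $(t,s)$ and an optimal control $a^*$. SBMCC splits the summands in (2) into $M$ batches of size $K$, with means $\bar Q^m(a)$ and sample variances $\bar\sigma_m^2(a)$. It takes the empirical $1-\alpha$ quantile $\hat\psi$ of the statistics

$$
\psi^m=\max_a\frac{\bar Q^m(a^*)-\bar Q^m(a)-[\hat Q(a^*)-\hat Q(a)]}{\sqrt{[\bar\sigma_m^2(a^*)+\bar\sigma_m^2(a)]/K}}.
$$

With $\hat\zeta^2(a)$ the sample variance of the batch means, it retains $a$ when

$$
\hat Q(a^*)-\hat Q(a)\le\hat\psi\sqrt{[\hat\zeta^2(a^*)+\hat\zeta^2(a)]/M}.
$$

The coverage statement behind Theorem 2 of Marrero et al. (2021) implies that each optimal action is retained with limiting probability at least $1-\alpha$. However, all batches share $\hat v_{t+1}$, so their variability does not reveal its error.

**Proposition 1.** *For every $A\ge2$, $\alpha\in(0,1)$, and $\delta>0$, there are an MDP with $S=T=2$, an optimal control, and another optimal action such that*

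$$
\limsup_{M,K\to\infty}\mathbb P(\text{SBMCC retains that action})\le2^{-A}+\delta.
$$

A valid critical value must therefore account for the optimization at later epochs.

## 4. Ranges of Near-Optimal Actions

A *procedure* maps the observed pairs, and possibly independent randomness, to nonempty sets $\Pi=(\Pi_t(s))_{t,s}$. It may depend on $S,A,T,\gamma$, and the bounds $R_t$.

**Definition 1.** A procedure is *$\alpha$-valid* if, in every MDP with these parameters,

$$
\mathbb P\big(\mathcal A_t^*(s)\subseteq\Pi_t(s)\text{ for all }t,s\big)\ge1-\alpha.
$$

Offering all actions is valid, so we also need measures of quality. Call a policy *compliant* if it always chooses from $\Pi$. It may be randomized and history dependent.

**Definition 2.** The *gap* at epoch $t$ and the *loss* of $\Pi$ are

$$
\operatorname{Gap}_t(\Pi)=\max_s\max_{a\in\Pi_t(s)}\Delta_t(s,a),\qquad
\operatorname{Loss}(\Pi)=\max_s\sup_{\pi\text{ compliant}}[v_1(s)-v_1^\pi(s)].
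$$

The gap is the cost of one free choice followed by optimal behavior. The loss is the cost of choosing freely throughout.

**Definition 3.** A *range* is a set of consecutive actions. An MDP is *unimodal* if $\{a:Q_t(s,a)\ge x\}$ is a range or is empty for all $t,s,x$.

## 5. Solution Approach

We first bound the error of SBBI. We then use this bound to build the sets, and finally show that no procedure can do better.

### 5.1. Finite Sample Properties of SBBI

Let $\alpha\in(0,1)$ and $\ell=\log(3SAT^2/\alpha)$. For $m=(m_1,\dots,m_T)\in\{1,\dots,A\}^T$, define

$$
b_t(m)=\sum_{\tau=t}^T\gamma^{\tau-t}R_\tau\sqrt{\frac{\sum_{j=t+1}^{\tau}\log m_j}{2N}},\qquad
c_t=\kappa_t\Big(\sqrt{\frac{\ell}{2N}}+\frac1N\Big),\qquad
d_t(m)=b_t(m)+2c_t.
$$

These quantities are nondecreasing in $m$ and involve only $m_{t+1},\dots,m_T$. Without an argument, $b_t$ and $d_t$ denote their values at $m\equiv A$. The term $b_t$ pays for selecting later actions, and $c_t$ pays for the confidence level.

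Let $\mathcal F_t$ be generated by the simulations at epochs $t,\dots,T$. A data-dependent deterministic Markov policy $\pi$ is *backward adapted* if each $\pi_t(s)$ is $\mathcal F_t$-measurable. Such a policy may also depend on the true model.

**Proposition 2.** *Let $\pi$ be backward adapted, and suppose that $\pi_t(s)$ always lies in a nonrandom set $\mathcal B_t(s)$ of size at most $m_t$. For either fixed sign, with probability at least $1-\alpha/3$,*

$$
\pm\big[\hat Q_t^\pi(s,a)-Q_t^\pi(s,a)\big]\le b_t(m)+c_t\qquad\text{for all }t,s,a.
$$

This bound applies both to the policy that looks best and to the compliant policy that is truly worst.

### 5.2. Multistage Comparisons

**Algorithm 1.** For $t=T,T-1,\dots,1$:

1. Compute $\hat Q_t$, $\hat v_t$, and $\hat\Delta_t$ by (2).
2. Set $\hat d_t=d_t(\hat m)$, using the counts $\hat m_{t+1},\dots,\hat m_T$ already found.
3. Output $\hat\Pi_t(s)=\{a:\hat\Delta_t(s,a)\le\hat d_t\}$ for every $s$.
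4. Set $\hat m_t=\max_s|\{a:\hat\Delta_t(s,a)\le2\hat d_t\}|$.

The algorithm needs no simulations beyond those of SBBI, and $\hat d_t\le d_t$ always holds.

#### 5.2.1. Analysis of the Algorithm

**Theorem 1.** *For every MDP and every $N\ge1$, the following statements hold together with probability at least $1-\alpha$, for all $t,s,a,a'$:*

*(i) $\big|[\hat Q_t(s,a)-\hat Q_t(s,a')]-[Q_t(s,a)-Q_t(s,a')]\big|\le\hat d_t$;*

*(ii) $\mathcal A_t^*(s)\subseteq\hat\Pi_t(s)$ and $\operatorname{Gap}_t(\hat\Pi)\le2\hat d_t$;*

*(iii) $\operatorname{Loss}(\hat\Pi)\le d_1+\sum_{\tau=1}^T\gamma^{\tau-1}\hat d_\tau$;*

*(iv) $\hat m_t\le\max_s|\{a:\Delta_t(s,a)\le3\hat d_t\}|$.*

Part (i) gives simultaneous intervals against any control, including one chosen after seeing the data. Combining (ii) with (1) would bound the loss by twice the sum in (iii). Removing that factor of two is necessary for the exact constant.

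Part (iv) shows that the critical value adapts to the number of near ties. Suppose that optimal actions are unique and all other gaps at each epoch $t$ exceed $6c_t$. On the event of the theorem, backwards induction then gives $\hat m_t=1$, $\hat d_t=2c_t$, and $\hat\Pi_t(s)=\mathcal A_t^*(s)$.

#### 5.2.2. Structural Properties

Let $\bar\Pi_t(s)$ be the smallest range containing $\hat\Pi_t(s)$.

**Corollary 1.** *The procedure $\bar\Pi$ is $\alpha$-valid. In a unimodal MDP, $\operatorname{Gap}_t(\bar\Pi)=\operatorname{Gap}_t(\hat\Pi)$ for all $t$, and $\operatorname{Loss}(\bar\Pi)\le2\sum_t\gamma^{t-1}\hat d_t$ on the event of Theorem 1.*

A clinician can thus be given an interval of treatment intensities without increasing the gap. Theorem 3 of Marrero et al. (2021) obtains approximate ranges asymptotically, from conditions that make both the action values and their variances monotone. Corollary 1 needs only unimodal values.

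### 5.3. Optimality Among All Procedures

**Theorem 2.** *Let $T\ge2$ and $\theta\in(0,1)$, and suppose that*

$$
S\ge2T\,(200T^2/\theta)^{1/\theta^2},\qquad N\ge8T\log A/\theta^2.
$$

*Let $\Pi$ be any procedure that is $\alpha$-valid, even if only on unimodal MDPs.*

*(i) For each $t<T$, there is a unimodal MDP in which, with probability at least $0.9-\alpha$,*

$$
\operatorname{Gap}_t(\Pi)\ge2(1-\theta)^3(b_t-2c_t).
$$

*(ii) If also $N\ge2T^3\log A/\theta^2$, there is a unimodal MDP, not depending on the procedure, in which, with probability at least $0.9-2\alpha$,*

$$
\operatorname{Loss}(\Pi)\ge(1-\theta)^3\sum_{t=1}^T\gamma^{t-1}(b_t-2c_t).
$$

The terms $2b_t$ and $\sum_t\gamma^{t-1}b_t$ in the upper bounds therefore have the right coefficients, for every discount factor and every sequence of reward bounds. The next result shows that losses accumulate in very small models as well.

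**Theorem 3.** *There are absolute constants $C_1>0$ and $T_0$ with the following property. Let $\gamma=1$, $R_t\equiv1$, $S\ge4$, $A\ge2$, $T\ge T_0$, and $N\ge T^3$. For every $\alpha$-valid procedure, there is an MDP in which, with probability at least $0.9-2\alpha$,*

$$
\operatorname{Loss}(\Pi)\ge C_1\sqrt{\frac{T^5}{N\log T}}.
$$

## 6. Case Study: Exact Simulation Budgets

We now specialize to $\gamma=1$, $R_t\equiv1$, and $\alpha\le1/4$. Let $N_{\rm gap}(\epsilon)$ be the least $N$ for which some $\alpha$-valid procedure has $\max_t\operatorname{Gap}_t\le\epsilon$ with probability at least $1-\alpha$ in every MDP. Define $N_{\rm loss}(\epsilon)$ in the same way for the loss.

**Corollary 2.** *Consider any sequence of parameters with*

$$
T\to\infty,\qquad \frac{\log S}{\log T}\to\infty,\qquad \log(S/\alpha)=o(T\log A),\qquad \epsilon=o(T).
$$

*Then*

$$
N_{\rm gap}(\epsilon)\sim\frac89\,\frac{T^3\log A}{\epsilon^2},\qquad
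N_{\rm loss}(\epsilon)\sim\frac8{225}\,\frac{T^5\log A}{\epsilon^2},
$$

*and Algorithm 1 attains both. The first formula also holds for procedures that must output ranges in unimodal MDPs. If the second condition is replaced by $S\ge T^\rho$ for a fixed $\rho>3$, both formulas hold up to constant factors.*

Neither $S$ nor $\alpha$ appears in the leading terms. Protecting a DM who chooses freely at every epoch costs about $T^2/25$ times as many simulations as protecting a DM who does so once. For fixed $S\ge4$, $A$, and $\alpha$, and for $\epsilon\le T/\log T$, Theorems 1 and 3 place $N_{\rm loss}(\epsilon)$ between constant multiples of $T^5/(\epsilon^2\log T)$ and $T^5/\epsilon^2$ when $T$ is large.

## 7. Conclusions

Sets of near-optimal actions can have simultaneous finite-sample coverage once the critical value accounts for later optimization. The same critical value is asymptotically minimax both for one free choice and for repeated free choices.

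The results have limits. Our critical values use reward bounds instead of estimated variances, so they can be conservative in a particular model. The exact constants are proved only in the regime of Corollary 2, and a logarithmic gap remains for small state spaces. The lower bounds assume $N$ simulations per epoch, state, and action, as in SBBI. Adaptive allocation of the simulation budget is a natural next question.

## Appendix A: Proofs of Analytical Results

### A.1. Proof of Section 3.2

*Proof of Proposition 1.* Take $\gamma=1$ and $\eta>0$. At epoch 1, every action pays $\eta U$ with $U$ uniform on $[0,1]$. Action 1 leads to state 1, and all other actions lead to state 2. At epoch 2, state 1 pays $1/2$, and state 2 pays a Bernoulli$(1/2)$ reward under every action. All actions are optimal. Use action 2 as the control at epoch 1.

The continuation values and the scale $\eta$ cancel from each $\psi^m$. Hence action 1 is retained exactly when $\sqrt N(\hat v_2(2)-1/2)\le\eta Y$, where

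$$
Y=\sqrt N\,[\bar U(1)-\bar U(2)]+\hat\psi\sqrt{K[\hat\zeta_U^2(1)+\hat\zeta_U^2(2)]}.
$$

Here $\bar U$ and $\hat\zeta_U^2$ are computed from the uniform draws, so $Y$ does not depend on $\eta$.

The first term has variance $1/6$, and the expression under the second root has mean $1/6$. Each numerator in $\psi^1$, computed from the uniform draws and multiplied by $\sqrt K$, has mean zero and variance at most $1/6$. The batch variances converge to $1/12$. Thus $\psi^1$ is bounded in probability. Markov's inequality, applied to the fraction of batches with $\psi^m>x$, gives $\mathbb P(\hat\psi>x)\le\mathbb P(\psi^1>x)/\alpha$. We can therefore choose $y>0$ with $\limsup\mathbb P(Y>y)\le\delta/2$.

By the central limit theorem, $2\sqrt N(\hat v_2(2)-1/2)$ converges in law to the maximum of $A$ independent standard normal variables. The limit superior of the retention probability is at most $\delta/2+\Phi(2\eta y)^A$, where $\Phi$ is the standard normal distribution function. Taking $\eta$ small completes the proof. □

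### A.2. Proof of Section 5.1

*Proof of Proposition 2.* Fix $\tau$ with $R_\tau>0$. Let $g=r_\tau/R_\tau$ for the plus sign and $g=1-r_\tau/R_\tau$ for the minus sign. Let $u_\tau(s,a)$ and $\hat u_\tau(s,a)$ be the true and sample means of $g$. For $t<\tau$, put

$$
u_t(s,a)=\sum_{s'}p_t(s'\mid s,a)\,u_{t+1}(s',\pi_{t+1}(s')),\qquad
\hat u_t(s,a)=\frac1N\sum_n\hat u_{t+1}(s^n,\pi_{t+1}(s^n)).
$$

Both lie in $[0,1]$. Moreover, $u_t$ is $\mathcal F_{t+1}$-measurable and $\hat u_t$ is $\mathcal F_t$-measurable.

For $\lambda>0$, let $\phi(u)=1+(e^\lambda-1)u$ and

$$
Z_t(s,a)=\frac{\exp(N\lambda\hat u_t(s,a))}{\phi(u_t(s,a))^{N-1}}.
$$

We claim that

$$
\mathbb EZ_t(s,a)\le e^\lambda\prod_{j=t+1}^\tau m_j.\tag{3}
$$

Convexity gives $e^{\lambda g}\le\phi(g)$. Hence $\mathbb EZ_\tau\le\phi(u_\tau)\le e^\lambda$, which is (3) for $t=\tau$.

For $t<\tau$, write $p(s')=p_t(s'\mid s,a)$ and

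$$
x(s')=\exp\big(\lambda\hat u_{t+1}(s',\pi_{t+1}(s'))\big),\qquad y(s')=\phi\big(u_{t+1}(s',\pi_{t+1}(s'))\big).
$$

Given $\mathcal F_{t+1}$, these functions are fixed and the $s^n$ are independent with law $p$. Since $\phi$ is affine, Hölder's inequality gives

$$
\mathbb E[Z_t(s,a)\mid\mathcal F_{t+1}]
=\frac{(\sum px)^N}{(\sum py)^{N-1}}
\le\sum_{s'}p(s')\frac{x(s')^N}{y(s')^{N-1}}
\le\sum_{s'}p(s')\sum_{a'\in\mathcal B_{t+1}(s')}Z_{t+1}(s',a').
$$

Taking expectations proves (3) by backwards induction.

Let $h=\sum_{j=t+1}^\tau\log m_j$. By (3) and Markov's inequality, with probability at least $1-e^{-\ell}$,

$$
N\lambda\hat u_t\le(N-1)\log\phi(u_t)+\lambda+h+\ell.
$$

Hoeffding's lemma gives $0\le\log\phi(u)\le\lambda u+\lambda^2/8$. Choosing $\lambda=\sqrt{8(h+\ell)/N}$ yields

$$
\hat u_t-u_t\le\sqrt{\frac{h+\ell}{2N}}+\frac1N\le\sqrt{\frac h{2N}}+\sqrt{\frac{\ell}{2N}}+\frac1N.
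$$

There are at most $SAT^2$ choices of $(t,\tau,s,a)$, so all these bounds hold with probability at least $1-\alpha/3$. By linearity of policy evaluation, $\pm(\hat Q_t^\pi-Q_t^\pi)$ is the sum over $\tau\ge t$ of the corresponding differences $\hat u_t-u_t$, with weights $\gamma^{\tau-t}R_\tau$. □

### A.3. Proofs of Section 5.2

*Proof of Theorem 1.* Define nonrandom quantities backwards in time by

$$
d_t^\circ=d_t(m^\circ),\qquad \mathcal B_t(s)=\{a:\Delta_t(s,a)\le d_t^\circ\},\qquad m_t^\circ=\max_s|\mathcal B_t(s)|.
$$

We use three policies, breaking ties by the least index.

- $\pi^*$ is a fixed optimal policy.
- $\tilde\pi_t(s)$ maximizes $\hat Q_t(s,\cdot)$ over $\mathcal B_t(s)$.
- $\sigma$ is obtained by backwards induction in the true model, *minimizing* over $\hat\Pi_t(s)$.

The policy $\sigma$ has the least value among all compliant policies from every state (Puterman 2014, Chapter 4). Since $\hat Q_t$ and $\hat\Pi_t$ are $\mathcal F_t$-measurable, all three policies are backward adapted. By Proposition 2, with probability at least $1-\alpha$ we have everywhere

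$$
\hat Q_t^{\pi^*}\ge Q_t-c_t,\qquad
\hat Q_t^{\tilde\pi}\le Q_t^{\tilde\pi}+b_t(m^\circ)+c_t,\qquad
\hat Q_t^\sigma\le Q_t^\sigma+b_t+c_t.\tag{4}
$$

We work on this event and show by backwards induction that $\hat v_t^{\tilde\pi}=\hat v_t$ and $\hat m_t\ge m_t^\circ$. Assume both at all epochs after $t$. Then $\hat Q_t=\hat Q_t^{\tilde\pi}$ and $\hat d_t\ge d_t^\circ$. Since $\hat Q_t\ge\hat Q_t^{\pi^*}$ and $Q_t^{\tilde\pi}\le Q_t$, (4) gives

$$
-c_t\le\hat Q_t-Q_t\le b_t(m^\circ)+c_t.\tag{5}
$$

Every difference of two action values is therefore estimated within $d_t^\circ$. A gap is a maximum of such differences, so

$$
|\hat\Delta_t-\Delta_t|\le d_t^\circ\le\hat d_t.\tag{6}
$$

By (6), every maximizer of $\hat Q_t(s,\cdot)$ lies in $\mathcal B_t(s)$, so $\hat v_t^{\tilde\pi}=\hat v_t$. Also, every $a\in\mathcal B_t(s)$ has $\hat\Delta_t(s,a)\le2\hat d_t$, so $\hat m_t\ge m_t^\circ$. This completes the induction.

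Part (i) follows from (5), and parts (ii) and (iv) follow from (6). For (iii), write

$$
v_1-v_1^\sigma=(v_1-\hat v_1)+(\hat v_1-\hat v_1^\sigma)+(\hat v_1^\sigma-v_1^\sigma).
$$

The first term is at most $c_1$ by (5). The second is at most $\sum_t\gamma^{t-1}\hat d_t$ by (1) in the empirical model. The third is at most $b_1+c_1$ by (4). □

*Proof of Corollary 1.* Enlarging the sets preserves validity. In a unimodal MDP, $\{a:\Delta_t(s,a)\le\operatorname{Gap}_t(\hat\Pi)\}$ is a range containing $\hat\Pi_t(s)$, so it contains $\bar\Pi_t(s)$. The loss bound follows from (1) and Theorem 1(ii). □

### A.4. Proofs of Section 5.3

*Proof of Theorem 2.* We build modules whose values can be raised almost undetectably, and then connect them by a corridor.

Let $D$ be the least integer with $B:=A^D\ge(200T^2/\theta)^{1/\theta^2}$. Then $D\ge1$ and $2TA^{D-1}\le S$. Put

$$
\mu=(1-\theta)^2\sqrt{2\log B},\qquad \rho_k=\sqrt{1-1/k},\qquad \delta_k=\frac{\mu}{\sqrt{kN}}.
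$$

Since $1-\rho_k\ge1/(2k)$, whenever $kD\le T$ we have

$$
\frac{\delta_k}{1-\rho_k}\le2\mu\sqrt{k/N}\le\sqrt{8T\log A/N}\le\theta.\tag{7}
$$

**Step 1: Modules.** For each $t<T$, module $t$ is entered at epoch $t+1$ with a uniform sign $X_0\in\{-1,1\}$ and is never left. Its $k$th block consists of epochs $t+(k-1)D+1,\dots,t+kD$. During this block, the state records the module, the sign $X_{k-1}$, and the actions taken so far in the block. The reward at an epoch $\tau$ of the block is $R_\tau(1+X_{k-1})/2$.

If $t+kD<T$, the block ends with a new sign. Given $X_{k-1}=x$ and the word $j\in\mathcal A^D$ of actions taken,

$$
\mathbb P(X_k=y)=\tfrac12\big[1+y\big(\rho_kx+\delta_k\mathbf 1\{j=J_{t,k,x}\}\big)\big],\qquad y=\pm1.\tag{8}
$$

In a *planted* module, the $J_{t,k,x}$ are specified words. In a *null* module, the indicator is replaced by zero. By (7), these are probabilities. Transitions out of epoch $T$ do not affect values and are the same in all our models.

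In a null module, $\mathbb EX_k=0$ under every policy. In a planted module,

$$
\sqrt k\,\mathbb EX_k=\sqrt{k-1}\,\mathbb EX_{k-1}+\frac{\mu}{\sqrt N}\,\mathbb P(j=J_{t,k,X_{k-1}}).\tag{9}
$$

Always playing the specified word therefore maximizes all these means at once, and gives $\mathbb EX_k=\mu\sqrt{k/N}$. Planting raises the optimal value of module $t$, discounted to epoch $t$, by

$$
w_t=\frac{\mu}{2\sqrt N}\sum_{\tau=t+1}^T\gamma^{\tau-t}R_\tau\sqrt{\lfloor(\tau-t-1)/D\rfloor},
$$

whatever the words are. Set $w_T=0$.

For $\tau\ge t+2$ we have $\sqrt{D\lfloor(\tau-t-2)/D\rfloor}\ge\sqrt{\tau-t}-\sqrt{D+1}$, and the right side is negative for $\tau\in\{t,t+1\}$. Also $(D+1)\log A\le\log(SA^2)\le2\ell$. Hence, for $t<T$,

$$
w_t\ge\gamma w_{t+1}\ge(1-\theta)^2(b_t-2c_t),\qquad 2w_t\le\kappa_t\sqrt{2T\log A/N}.\tag{10}
$$

**Step 2: The corridor.** Add a corridor state $s_0$, which pays $R_t/2$ at epoch $t$, and an absorbing state that pays zero. At $s_0$ and $t<T$, actions $2,\dots,A$ exit to module $t$. Action 1 stays at $s_0$ with probability

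$$
q_t=\frac{\kappa_{t+1}}{\kappa_{t+1}+2w_{t+1}}\ge1-\sqrt{2T\log A/N},\tag{11}
$$

and otherwise moves to the absorbing state. At most $2+2(T-1)A^{D-1}\le S$ states are needed at any epoch. Unused states pay zero and lead to the absorbing state.

In the *null model*, all modules are null. In a model of *type* $i\in\{0,1\}$, module $t$ is planted exactly when $t\equiv i\pmod 2$. Exiting at epoch $t$ is worth $\kappa_t/2$, plus $w_t$ if module $t$ is planted. Using $q_t(\kappa_{t+1}/2+w_{t+1})=\kappa_{t+1}/2$, backwards induction gives the following for $t<T$.

| Model | $v_t(s_0)$ | $\Delta_t(s_0,1)$ |
|---|---|---|
| Null | $\kappa_t/2$ | $\gamma q_tw_{t+1}$ |
| Type $i$, with $t\not\equiv i$ | $\kappa_t/2$ | $0$ |
| Type $i$, with $t\equiv i$ | $\kappa_t/2+w_t$ | $w_t+\gamma q_tw_{t+1}$ |

All these MDPs are unimodal. At $s_0$, actions $2,\dots,A$ have equal values. Inside a module, all actions have equal values except possibly the one that continues the specified word, whose value is at least as large.

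**Step 3: Indistinguishability.** Let $P_\varnothing$ be the law of the data in the null model. Let $P_i$ be its law under type $i$ when all specified words are independent and uniform.

Fix a planted group $(t,k,x)$. Its $B$ words correspond to $B$ different state–action pairs at epoch $t+kD$. By (8), the likelihood ratio of one observation at the specified word is $1+\xi$, where $\xi=\delta_ky/(1+\rho_kxy)$. Under the null model,

$$
\mathbb E\xi=0,\qquad \mathbb E\xi^2=\frac{\delta_k^2}{1-\rho_k^2}=\frac{\mu^2}N,\tag{12}
$$

and $|\xi|\le\theta$ by (7). Taylor's theorem gives

$$
(1+\xi)^{1+\theta}\le1+(1+\theta)\xi+\frac{\theta(1+\theta)}{2(1-\theta)}\xi^2.
$$

The likelihood ratio $\Lambda_j$ of the $N$ observations at word $j$ thus satisfies

$$
\mathbb E\Lambda_j^{1+\theta}\le\exp\Big(\frac{\theta(1+\theta)\mu^2}{2(1-\theta)}\Big)=B^{\theta(1+\theta)(1-\theta)^3}\le B^{\theta(1-\theta)}.
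$$

The likelihood ratio of the group is $W=B^{-1}\sum_j\Lambda_j$. Under the null model, the $\Lambda_j$ are independent and identically distributed with mean one. Symmetry, subadditivity of $z\mapsto z^\theta$, and Jensen's inequality give

$$
\mathbb EW^{1+\theta}=\mathbb E[\Lambda_1W^\theta]
\le B^{-\theta}\mathbb E\Lambda_1^{1+\theta}+\mathbb E\Big(\frac1B\sum_{j\ne1}\Lambda_j\Big)^\theta
\le B^{-\theta^2}+1.
$$

By Jensen's inequality under the law with density $W$, the Kullback–Leibler divergence of the group is

$$
\mathbb E[W\log W]\le\theta^{-1}\log\mathbb EW^{1+\theta}\le B^{-\theta^2}/\theta.
$$

There are at most $T^2$ independent groups, and all other observations have the same law in every model. Hence $\operatorname{KL}(P_i\|P_\varnothing)\le1/200$. Pinsker's inequality yields

$$
\operatorname{TV}(P_i,P_\varnothing)\le1/20,\qquad \operatorname{TV}(P_0,P_1)\le1/10.\tag{13}
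$$

These bounds are unchanged if we include the procedure's independent randomness.

**Step 4: Conclusion.** Let $E_i$ be the event that $1\in\Pi_t(s_0)$ for all $t<T$ with $t\not\equiv i$. These actions are optimal in every model of type $i$, so validity gives $P_i(E_i)\ge1-\alpha$.

For (i), take $i\equiv t$. By (13), $P_i(E_{1-i})\ge0.9-\alpha$. The same bound then holds for at least one choice of words. On $E_{1-i}$, the table, (10), and (11) give

$$
\operatorname{Gap}_t(\Pi)\ge w_t+\gamma q_tw_{t+1}\ge2(1-\theta)\gamma w_{t+1}\ge2(1-\theta)^3(b_t-2c_t).
$$

For (ii), (13) gives $P_\varnothing(E_0\cap E_1)\ge0.9-2\alpha$. On this event, some compliant policy takes action 1 at $s_0$ for all $t<T$. By (1), its loss from $s_0$ in the null model is

$$
\sum_{t<T}\gamma^{t-1}\Big(\prod_{j\le t}q_j\Big)\gamma w_{t+1}.
$$

By (11) and the additional condition on $N$, every product is at least $1-T\sqrt{2T\log A/N}\ge1-\theta$. Now apply (10). Adding the term $t=T$ only lowers the bound, because $b_T=0$. □

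*Proof of Theorem 3.* We use the following published result: Lemma 1 of Cai and Low (2011), together with Bernstein's estimate for the polynomial approximation of $|z|$ quoted there. There is an absolute constant $C_0>0$ such that, for every even $L\ge2$, two symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ have equal moments through order $L$ and satisfy $\int|z|\,d(\nu_1-\nu_0)\ge2C_0/L$. By symmetry, $\int z^+d(\nu_1-\nu_0)\ge C_0/L$.

Put

$$
H=\lfloor T/2\rfloor,\quad K=T-H-1,\quad L=2\lceil\log_2T\rceil,\quad \mu^2=\frac L{24},\quad \beta=\frac{C_0\mu K^{3/2}}{6L\sqrt N}.
$$

Define $\rho_k$ and $\delta_k$ as before, with this $\mu$. For large $T$ and $N\ge T^3$, we have $\beta\le1/2$ and $\delta_k\le1-\rho_k$ for all $k\le K$.

**The model.** There are a corridor state $s_0$ and two modules, indexed by $i\in\{0,1\}$. At $s_0$ and $t<H$, action 1 pays $1/2-\beta$ and stays at $s_0$. Every other action pays $1/2$ and exits to module $t\bmod2$. At $t=H$, all actions exit in this way.

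Through epoch $H$, each module is one waiting state that pays $1/2$. At epoch $H+k+1$, its state is a sign $X_k$ that pays $(1+X_k)/2$, with $X_0$ uniform. For $1\le k\le K$, the transition in module $i$ is determined by

$$
\mathbb E[X_k\mid X_{k-1}=x,\ a]=\rho_kx+z_{i,k}\delta_k\mathbf 1\{a=1\},\qquad z_{i,k}\in[-1,1].
$$

At most four states are needed at each epoch.

As in (9), it is optimal to take action 1 exactly when $z_{i,k}>0$. The value of module $i$ exceeds the baseline of $1/2$ per epoch by

$$
V_i=\sum_{j=1}^Kg_jz_{i,j}^+,\qquad g_j=\frac{\mu}{2\sqrt N}\sum_{k=j}^Kk^{-1/2}.
$$

Here $g_j\le\mu\sqrt{K/N}$ and $\sum_jg_j\ge\mu K^{3/2}/(3\sqrt N)$.

**Separation.** Under $P_i$, draw the parameters of module $i$ from $\nu_1$ and those of the other module from $\nu_0$, all independently. Then $V_i-V_{1-i}$ has mean at least $2\beta$ and variance at most $2\mu^2K^2/N$. Chebyshev's inequality gives

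$$
P_i(V_i-V_{1-i}<\beta)\le\frac{72L^2}{C_0^2K}=o(1).
$$

When $V_i-V_{1-i}\ge\beta$, action 1 is optimal at $s_0$ for every $t<H$ with $t\not\equiv i$, because it allows an exit to module $i$ one epoch later. Let $E_i$ be the event that all these actions are offered. Validity gives $P_i(E_i)\ge1-\alpha-o(1)$.

**Indistinguishability.** Each parameter affects $2N$ observations, namely $N$ for each sign. Let $\Lambda_z$ be their likelihood ratio relative to $z=0$. By (12), $\mathbb E[\Lambda_z\Lambda_{z'}]=(1+zz'\mu^2/N)^{2N}$ under $z=0$. Therefore

$$
\mathbb E\Big(\int\Lambda_z\,d(\nu_1-\nu_0)\Big)^2
=\sum_{j>L}\binom{2N}j\Big(\frac{\mu^2}N\Big)^j\Big(\int z^jd(\nu_1-\nu_0)\Big)^2
\le4\sum_{j>L}\Big(\frac{2e\mu^2}j\Big)^j\le4\sum_{j>L}4^{-j}.
$$

By the Cauchy–Schwarz inequality, the two mixtures for this parameter are within $2^{-L}\le T^{-2}$ in total variation. There are $2K\le T$ independent parameters, so the laws of the data under $P_0$ and $P_1$ are within $1/T$.

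**Conclusion.** It follows that $P_0(E_0\cap E_1)\ge1-2\alpha-o(1)\ge0.9-2\alpha$ for large $T$, where the $o(1)$ term depends only on $T$. The same bound holds for some fixed choice of parameters. On $E_0\cap E_1$, a compliant policy stays in the corridor until epoch $H$ and gives up $(H-1)\beta$. The same module can be entered by exiting at epoch 1 or 2, which gives up at most $\beta$. Thus

$$
\operatorname{Loss}(\Pi)\ge(H-2)\beta\ge C_1\sqrt{T^5/(N\log T)}.\qquad\square
$$

### A.5. Proof of Section 6

*Proof of Corollary 2.* Here $b_t=\sqrt{\log A/(2N)}\sum_{j=0}^{T-t}\sqrt j$. Uniformly in $N$,

$$
b_1\sim\frac23T^{3/2}\sqrt{\frac{\log A}{2N}},\qquad \sum_tb_t\sim\frac4{15}T^{5/2}\sqrt{\frac{\log A}{2N}}.
$$

The hypotheses imply $\ell=o(T\log A)$. Hence $c_1=o(b_1)$ and $d_1+\sum_tc_t=o(\sum_tb_t)$. Theorem 1 bounds the largest gap by $(2+o(1))b_1$ and the loss by $(1+o(1))\sum_tb_t$. Solving for $N$ gives both upper bounds. Corollary 1 gives the upper bound for ranges.

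For the lower bounds, fix $\eta\in(0,1)$ and let $N$ be the integer part of $1-\eta$ times the claimed budget. Choose $\theta$ with $(1-\theta)^3>\sqrt{1-\eta}$. The condition on $S$ in Theorem 2 eventually holds. Since $\epsilon=o(T)$, so does the condition on $N$ in the relevant part of that theorem.

Every valid procedure then has gap, or respectively loss, greater than $\epsilon$ in some unimodal MDP with probability at least $0.9-2\alpha>\alpha$. Smaller sample sizes also fail, because a procedure may discard observations. Letting $\eta\downarrow0$ proves both formulas.

If only $S\ge T^\rho$ with $\rho>3$ is assumed, fix $\theta\in(0,1)$ with $1+2/\theta^2<\rho$. The same argument gives the lower bounds multiplied by $(1-\theta)^6$, and the upper bounds are unchanged. □
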